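# Overlaying Classifiers: A Short Proof of the Sup-Norm Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** The RankOver algorithm of Clémençon and Vayatis solves $K$ constrained classification problems, makes the solutions nested by taking unions, and sums their indicators. Their main theorem states that the ROC curve of this scoring function approaches the optimal one in sup-norm at the rate $n^{-1/3}$. This paper gives a short, self-contained proof. The vertical distance from a randomized test to the optimal ROC curve is subadditive under pointwise maximum, and every point of the output curve is attained by a maximum of at most $K+1$ nearly optimal tests. The knots of the curve therefore never have to be located. As a byproduct, the smoothness and positivity assumptions on the conditional distributions of the regression function are reduced to continuity.

**Keywords** Bipartite ranking · ROC curve · Neyman–Pearson lemma · Submodularity · Sup-norm

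**Mathematics Subject Classification** Primary 62G99 · Secondary 68Q32 · 62G10

## 1 Introduction

Bipartite ranking is the task of learning, from binary labels, a score that places positive instances above negative ones. The quality of a score is described by its *Receiver Operating Characteristic* (ROC) curve. The area under this curve measures average performance, whereas a sup-norm bound gives a guarantee at every false positive rate. Following their earlier work [3], Clémençon and Vayatis obtained such a bound for the RankOver algorithm in [5, Theorem 8]. Related constructions were later studied with adaptive grids [4] and for anomaly ranking [2, 6]. The main obstacle is that the estimated level sets need not be nested, and errors accumulate when they are replaced by their unions. The proof in [5], which is the only proof of this theorem known to us, estimates how far the unions move both coordinates of each knot of the curve. It then bounds the spacings between the displaced knots and interpolates on this random grid.

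Here we replace these steps by one inequality for the vertical distance to the optimal curve. The ingredients are classical. A concave function of a measure is submodular (see [1, 7]), and the minimizers of a submodular function form a lattice [13]. Our Lemma 2 is the same argument applied to near-minimizers. The closest precedent in ranking is the monotonicity proposition of [6], on unions of exact maximizers of the empirical excess mass (see also [8]). It is also well known that segments in ROC space correspond to randomized tests (see [9]). Our contribution is to combine these facts, through identity (6) below, so that a single estimate covers the whole curve. The statistical step is the usual comparison argument of [11, 12], carried out at a slightly lowered level in the spirit of [10]. Its only input from empirical process theory is the symmetrization inequality.

Section 2 sets up the problem and states the subadditivity property. Section 3 recalls the algorithm and gives a deterministic bound for overlaid sets. The theorem is stated and discussed in Sect. 4, and the Appendix contains the proofs.

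## 2 The Testing Approach to Bipartite Ranking

We begin with the framework of [5], and then describe the optimal curve in terms of tests.

### 2.1 Notations and Setup

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,+1\}$, with $p=\mathbb P\{Y=+1\}\in(0,1)$ and $\eta(x)=\mathbb P\{Y=+1\mid X=x\}$. Write $G$ and $H$ for the laws of $X$ given $Y=+1$ and given $Y=-1$. As in [5], they are assumed equivalent, and
$$\frac{dG}{dH}=\frac{1-p}{p}\cdot\frac{\eta}{1-\eta}.$$
The distribution functions of $\eta(X)$ under $G$ and $H$ are denoted by $G^*$ and $H^*$. The indicator of a set $R$ is $\mathbb I_R$.

*ROC curves* For a measurable $s:\mathcal X\to\mathbb R$, the graph of $\mathrm{ROC}(s,\cdot)$ consists of the points $(H\{s>z\},G\{s>z\})$, $z\in[-\infty,\infty]$, with jumps filled in by line segments. It runs from $(0,0)$ to $(1,1)$. The optimal curve is $\mathrm{ROC}^*=\mathrm{ROC}(\eta,\cdot)$. We abbreviate it to $\rho$, and set $\rho(\alpha)=1$ for $\alpha>1$.

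*Regularity* Two conditions are in force throughout: $H^*$ is continuous, and $|\rho''|\le M$ on $[0,1]$. Let $Q^*(\alpha)$ be the $(1-\alpha)$-quantile of $H^*$ and let $R^*_\alpha=\{\eta>Q^*(\alpha)\}$. The first condition gives
$$H(R^*_\alpha)=\alpha,\qquad G(R^*_\alpha)=\rho(\alpha)\qquad(0<\alpha<1).$$
Since $\rho'$ takes the value $1$ by the mean value theorem, the second condition makes $\rho$ Lipschitz with constant $L=1+M$.

### 2.2 Randomized Tests and Their Regret

A *test* is a measurable function $f:\mathcal X\to[0,1]$. We write $H(f)=\int f\,dH$ and $G(f)=\int f\,dG$. The Neyman–Pearson lemma states that
$$\rho(\alpha)=\max\{G(f): f\text{ is a test},\ H(f)\le\alpha\}\qquad(\alpha\ge0).\tag{1}$$
Indeed, for $0<\alpha<1$, the set $R^*_\alpha$ is of the form $\{dG/dH>\lambda\}$ with $\lambda\ge0$. Integrating $(\mathbb I_{R^*_\alpha}-f)(dG/dH-\lambda)\ge0$ against $H$ gives $\rho(\alpha)-G(f)\ge\lambda(\alpha-H(f))\ge0$. The cases $\alpha=0$ and $\alpha\ge1$ are immediate. As tests form a convex set, (1) shows that $\rho$ is concave and nondecreasing.

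**Definition 1** (Regret) The regret of a test $f$ is its vertical distance to the optimal curve:
$$r(f)=\rho(H(f))-G(f)\ge0.$$

We write $f\vee g$ and $f\wedge g$ for the pointwise maximum and minimum of two tests.

**Lemma 2** (Subadditivity) *Any two tests satisfy*
$$r(f\vee g)+r(f\wedge g)\le r(f)+r(g).$$
*In particular,* $r(f\vee g)\le r(f)+r(g)$.

## 3 Overlaying Nearly Optimal Classifiers

From now on, $K\ge1$ is an integer and $\alpha_k=k/(K+1)$ for $0\le k\le K+1$.

### 3.1 The RankOver Algorithm

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of $(X,Y)$. Denote by $\widehat G_n$ and $\widehat H_n$ the empirical distributions of the positive and of the negative instances. If a label does not occur, the corresponding distribution may be chosen arbitrarily. The procedure of [5] is the following.

> **Input.** The integer $K$, a tolerance $\phi\ge0$, and a class $\mathcal R$ of measurable sets.
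>
> 1. **Optimization.** For $1\le k\le K$, let $\widehat R_k$ be any maximizer of $\widehat G_n(R)$ among the $R\in\mathcal R$ with $\widehat H_n(R)\le\alpha_k+\phi$.
> 2. **Monotonicity.** Form the unions $\widetilde R_k=\widehat R_1\cup\dots\cup\widehat R_k$.
>
> **Output.** The scoring function $s_K=\sum_{k=1}^K\mathbb I_{\widetilde R_k}$.

Since empirical measures take finitely many values, a maximizer exists whenever some set is feasible.

### 3.2 A Deterministic Bound

The next statement applies to arbitrary sets, however they were obtained.

**Proposition 3** *Let $u,v\ge0$, and let $R_1,\dots,R_K$ be measurable sets such that, for every $k$,*
$$H(R_k)\le\alpha_k+u\quad\text{and}\quad G(R_k)\ge\rho(\alpha_k)-v.\tag{2}$$
*Then $s=\sum_{k=1}^K\mathbb I_{R_1\cup\dots\cup R_k}$ satisfies*
$$\|\mathrm{ROC}^*-\mathrm{ROC}(s,\cdot)\|_\infty\le(K+1)(Lu+v)+\frac{M}{8(K+1)^2}.$$

*Remark 1* (On tracking the knots) A union can move a knot a long way along the curve while keeping it close to the curve. Take $H$ uniform on $[0,1]$, $dG/dH(x)=3/2-x$, $K\ge2$ and $0<m\le h=1/(K+1)$. The sets
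$$R_1=[0,h-m)\cup[2h,2h+m),\qquad R_k=[0,kh)\quad(k\ge2)$$
satisfy (2) with $u=0$ and $v=2mh$, because $\rho(h)-G(R_1)=m(h+m)$. Yet
$$H(R_1\cup R_2)-H(R_2)=m=(K+1)v/2.$$
Thus a displacement of order $u+v$ per union, as used in [5, Lemma 17], does not follow from (2) alone when $K$ grows. Working with the regret makes such an estimate unnecessary.

## 4 Main Result

The size of $\mathcal R$ is measured by the Rademacher average
$$A_n=\mathbb E\sup_{R\in\mathcal R}\Big|\frac1n\sum_{i=1}^n\xi_i\,\mathbb I_R(X_i)\Big|,$$
where the $\xi_i$ are independent uniform signs, independent of the sample. As usual, suprema over $\mathcal R$ are taken to be measurable. We need one standard estimate.

**Lemma 4** (Uniform deviations) *The variable*
$$D_n=\sup_{R\in\mathcal R}|\widehat G_n(R)-G(R)|+\sup_{R\in\mathcal R}|\widehat H_n(R)-H(R)|$$
*satisfies* $\mathbb E D_n\le(2A_n+n^{-1/2})/(p(1-p))$.

**Theorem 5** *Suppose that*

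- *$R^*_\alpha\in\mathcal R$ for every $\alpha\in(0,1)$;*
- *$A_n=O(n^{-1/2})$;*
- *$H^*$ is continuous;*
- *the second derivative of $\mathrm{ROC}^*$ is bounded.*

*Fix $\delta\in(0,1)$, and run* RankOver *with*
$$K=K_n\sim n^{1/6}\quad\text{and}\quad\phi=2A_n+\sqrt{\frac{2\log(1/\delta)}{n}}.$$
*There is a constant $c=c(\delta)$ such that, for every sufficiently large $n$, with probability at least $1-\delta$,*
$$\|\mathrm{ROC}^*-\mathrm{ROC}(s_{K_n},\cdot)\|_\infty\le c\,n^{-1/3}.$$

This is Theorem 8 of [5], with the same algorithm, parameters and rate. As in the proof given there, the probability refers to a given sample size, and $c$ may also depend on the distribution and on $\mathcal R$. Our third hypothesis is weaker: [5] requires $G^*$ and $H^*$ to be twice continuously differentiable with positive first derivatives.

*Remark 2* (On the tolerance) The proof gives a finite-sample bound. Set
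$$\varepsilon=\frac{2A_n+n^{-1/2}}{\delta\,p(1-p)}.\tag{3}$$
For any $\phi\ge0$ and any $K$ with $(K+1)\varepsilon<1$, with probability at least $1-\delta$,
$$\|\mathrm{ROC}^*-\mathrm{ROC}(s_K,\cdot)\|_\infty\le(K+1)\big(L\phi+2(L+1)\varepsilon\big)+\frac{M}{8(K+1)^2}.\tag{4}$$
The rate therefore holds for every tolerance $\phi=O(n^{-1/2})$, including $\phi=0$.

*Remark 3* (On the confidence level) The factor $1/\delta$ comes from Markov's inequality, which suffices for the theorem. Changing one observation changes the right-hand side of (7) below by at most $2/n$. McDiarmid's inequality, applied once for each label, thus allows (3) to be replaced by
$$\varepsilon=\frac{2A_n+n^{-1/2}+\sqrt{2\log(2/\delta)/n}}{p(1-p)}.$$

## 5 Conclusion

Concavity of the optimal ROC curve implies that regrets at most add up when classifiers are overlaid. Each of the $K$ classifiers contributes $O(n^{-1/2})$, and interpolation on the fixed grid contributes $O(K^{-2})$ once. Balancing these terms gives the rate $n^{-1/3}$. Whether this rate is optimal, a question raised in [5], is not addressed here.

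## Appendix: Proof Section

*Proof of Lemma 2* We have $f\vee g+f\wedge g=f+g$. Hence $H(f)$ and $H(g)$ lie in the interval $[H(f\wedge g),H(f\vee g)]$ and have the same sum as its endpoints. Since $\rho$ lies above its chord on this interval,
$$\rho(H(f\vee g))+\rho(H(f\wedge g))\le\rho(H(f))+\rho(H(g)).$$
Subtracting $G(f\vee g)+G(f\wedge g)=G(f)+G(g)$ gives the first inequality. The second follows from $r(f\wedge g)\ge0$. □

*Proof of Proposition 3* Put $R_0=\emptyset$ and $R_{K+1}=\mathcal X$, which also satisfy (2). The upper level sets of $s$ are the sets $U_k=R_0\cup\dots\cup R_k$, $0\le k\le K+1$. Every point of its ROC curve is therefore $(H(f),G(f))$ for some test
$$f=(1-t)\,\mathbb I_{U_k}+t\,\mathbb I_{U_{k+1}},\qquad0\le k\le K,\quad0\le t\le1,\tag{5}$$
and we have to bound $r(f)$. Let $g=(1-t)\,\mathbb I_{R_k}+t\,\mathbb I_{R_{k+1}}$. Then
$$f=\mathbb I_{R_1}\vee\dots\vee\mathbb I_{R_k}\vee g,\tag{6}$$
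because both sides equal $1$ on $U_k$ and $t\,\mathbb I_{R_{k+1}}$ outside $U_k$. By Lemma 2,
$$r(f)\le\sum_{j=1}^k r(\mathbb I_{R_j})+r(g).$$

As $\rho$ is nondecreasing and $L$-Lipschitz, (2) gives $r(\mathbb I_{R_j})\le Lu+v$. With $\alpha=(1-t)\alpha_k+t\alpha_{k+1}$, it also gives $H(g)\le\alpha+u$, and so
$$r(g)\le Lu+v+\big[\rho(\alpha)-(1-t)\rho(\alpha_k)-t\rho(\alpha_{k+1})\big].$$
Since $x\mapsto\rho(x)+Mx^2/2$ is convex on $[0,1]$, the bracket is at most $\frac M2t(1-t)(K+1)^{-2}\le\frac M8(K+1)^{-2}$. Adding the $k+1\le K+1$ bounds proves the claim. □

*Proof of Lemma 4* We use the symmetrization inequality [14, Lemma 2.3.1]: for i.i.d. variables $W_i$ and a uniformly bounded class of measurable functions $\psi$,
$$\mathbb E\sup_\psi\Big|\frac1n\sum_{i=1}^n\psi(W_i)-\mathbb E\psi(W_1)\Big|\le2\,\mathbb E\sup_\psi\Big|\frac1n\sum_{i=1}^n\xi_i\psi(W_i)\Big|.$$
Let $Z_i=(1+Y_i)/2$ and $\hat p=\frac1n\sum_iZ_i$. Since $\hat p\,\widehat G_n(R)=\frac1n\sum_iZ_i\mathbb I_R(X_i)$ and $0\le\widehat G_n(R)\le1$,
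$$p\sup_{R\in\mathcal R}|\widehat G_n(R)-G(R)|\le|p-\hat p|+\sup_{R\in\mathcal R}\Big|\frac1n\sum_{i=1}^nZ_i\mathbb I_R(X_i)-pG(R)\Big|.\tag{7}$$
The first term on the right has mean at most $\sqrt{\operatorname{var}\hat p}\le n^{-1/2}$. By symmetrization, the second has mean at most $2A_n$, because $2\xi_iZ_i=\xi_i+\xi_iY_i$ and both $(\xi_i)$ and $(\xi_iY_i)$ are sequences of independent uniform signs, independent of $(X_i)$. The same argument applies to $H$, with $1-p$ in place of $p$. It remains to note that $1/p+1/(1-p)=1/(p(1-p))$. □

*Proof of Theorem 5* Define $\varepsilon=O(n^{-1/2})$ by (3), and take $n$ large enough that $\varepsilon<\alpha_1=1/(K+1)$. By Lemma 4 and Markov's inequality, $D_n\le\varepsilon$ with probability at least $1-\delta$. We work on this event.

For $1\le k\le K$, the set $R^*_{\alpha_k-\varepsilon}$ belongs to $\mathcal R$ and has $\widehat H_n$-measure at most $\alpha_k$. It is thus feasible for the $k$th problem, and
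$$G(\widehat R_k)\ge\widehat G_n(\widehat R_k)-\varepsilon\ge\widehat G_n(R^*_{\alpha_k-\varepsilon})-\varepsilon\ge\rho(\alpha_k-\varepsilon)-2\varepsilon\ge\rho(\alpha_k)-(L+2)\varepsilon.$$
Feasibility of $\widehat R_k$ gives $H(\widehat R_k)\le\alpha_k+\phi+\varepsilon$. Proposition 3, with $u=\phi+\varepsilon$ and $v=(L+2)\varepsilon$, now yields (4). The right-hand side of (4) is $O(Kn^{-1/2}+K^{-2})$, which is $O(n^{-1/3})$ for $K\sim n^{1/6}$. □
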